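# On the Limits of Disagreement Discrepancy under Adversarial Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Disagreement discrepancy is used to bound a classifier's error on unlabeled data. A recent surrogate makes these bounds more reliable when the target data is attacked, but violations persist. We determine how far this robustness can be improved. If each class satisfies a Gaussian isoperimetric inequality, every model admits a norm-bounded, label-preserving attack that leaves the distribution of its logits exactly unchanged and raises its error by an explicit amount. No logit-based critic can expose this attack, whatever the surrogate or sample size. The amount is determined by the clean joint law of labels and logits and the attack budget, and it is best possible for every such law. The matching upper bound is a sum of disagreement discrepancies plus a penalty computed on clean data. With $K$ classes, $K$ critics suffice and are sometimes necessary. With symmetric classes, one confidence threshold is optimal. We also extend the lower bound to arbitrary critics on raw inputs.

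## 1 Introduction

A deployed model often has to be evaluated without fresh labels. Rosenfeld & Garg (2023) do this by training a critic to agree with the model on source data and disagree with it on target data. The difference between the two disagreement rates, the *disagreement discrepancy*, is added to the source error to bound the target error. The bound is valid if the critic's discrepancy is at least that of the true labels.

Marchant et al. (2026) propose a new surrogate for training the critic and introduce an adversarial test of the resulting bound. Their critics are linear layers on the model's logits. Their surrogate gives the fewest violations of those tested, yet it does not prevent them. On CIFAR-10.1, attacking half the inputs raises the error from 0.093 to 0.357, while their bound moves from 0.287 to 0.285. This leaves open whether a better surrogate or a richer critic could close the gap.

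We show that a gap remains, and we find its exact size for the most favorable model with a given law of labels and logits. When the classes are concentrated, an attacker can add an amount $\Delta$ to the error without changing the law of the logits (Theorem 5). A valid bound must therefore overstate the error by $\Delta$ on clean data. For example, take a binary model with Gaussian scores and 5% error, on classes concentrated at scale $\sigma$. Perturbations of norm $2\sigma$ can raise its error to 51% with no change in the score distribution, in any input dimension.

Our analysis expresses $\Delta$ as a distance from the model's error indicator to the functions of its logits. Nearly closest functions give a matching upper bound (Theorem 10 and Corollary 11). They can be taken to be sums of $K$ disagreement indicators, or a single confidence threshold when the classes are symmetric (Theorem 9). Disagreement discrepancy is thus the right quantity to measure, but the critics should be chosen to locate errors on clean data. The same holds for critics that read raw inputs: they can expose an attack only to the extent that a few of them together locate clean errors (Theorem 8).

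These results apply to every surrogate. They do not use the consistency theorem of Marchant et al.

## 2 Related Work

We build on work in two areas: evaluating models without target labels, and the limits of adversarial robustness.

### 2.1 Evaluation without Target Labels

Besides error bounds, disagreement is used to test for harmful shift (Ginsberg et al., 2023). Garg et al. (2022) estimate target error by counting predictions below a confidence threshold. They also show that no estimator works without assumptions on the shift. We restrict the shift to small label-preserving perturbations and quantify what can then be certified.

Kumar et al. (2022) bound the error of a model run on noisy inputs, without using target data, under an average perturbation budget. For per-input budgets, Theorem 10(b) gives a bound that is never worse than their Gaussian certificate and can use unlabeled target data. Its proof uses the Neyman–Pearson argument of Cohen et al. (2019).

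### 2.2 Concentration and Undetectable Attacks

The closest lower bounds show that concentration of measure forces adversarial examples (Fawzi et al., 2018; Mahloujifar et al., 2019; Dohmatob, 2019). Those attacks push inputs into the error region with no control over the output distribution. They therefore leave open whether a monitor could notice the attack.

Attacks that evade detectors have been built empirically (Kaya et al., 2022). Tramèr (2022) relates detection of individual adversarial inputs to robust classification. Smirnov (2024) studies when a perturbation of a Gaussian sample can be detected. We know of no earlier sharp bound on the error attainable while preserving a model's output law.

Several of our tools are standard. Strassen's theorem was applied to adversarial risk by Pydi & Jog (2020). Our penalty is built from the distortion functional of Wang (2000), and condition (5) below is the trade-off condition of Gaussian differential privacy (Dong et al., 2022). The duality and sampling argument for Theorem 8 follows Nisan's proof of the hard-core lemma (Impagliazzo, 1995).

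## 3 Problem Setting and Preliminaries

Inputs lie in $\mathcal X=\mathbb R^d$ with a norm $\|\cdot\|$, and labels lie in $\{1,\dots,K\}$ with $K\ge2$. The source $S$ and the clean target $T$ are distributions of pairs $(X,Y)$. We write $\pi_y=T(Y=y)>0$ and let $T_y$ be the law of $X$ given $Y=y$. All sets and functions are Borel, and $\mu u$ denotes the expectation of $u$ under $\mu$.

### 3.1 Models

The reference model $h$ maps inputs to labels. Its error indicator is $e(x,y)=\mathbf 1_{h(x)\ne y}$, and its clean error is $\eta=Te$.

A *statistic* is a Euclidean-valued function $Z=z(X)$ that determines $h(X)$, such as the logits or the last-layer features. We write $\nu_0$ for its law under $T$, and $\rho(Z)=T(e=1\mid Z)$ for the conditional error probability.

For a critic $f:\mathcal X\to\mathbb R^K$, let $\phi_f(x)$ indicate that its predicted class differs from $h(x)$. The disagreement discrepancy is
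$$\mathrm d[h,f](S,T)=T\phi_f-S\phi_f .$$
A critic is *$Z$-based* if it is a function of $Z$. Every indicator $\mathbf 1_B(Z)$ equals $\phi_f$ for some $Z$-based critic.

### 3.2 Attacks

**Definition 1 (Attack).** Fix $\epsilon>0$ and $\beta\in(0,1]$. A *perturbation* of $T$ is the law $Q$ of a pair $(X',Y)$, where $(X,Y)\sim T$ and $\|X'-X\|\le\epsilon$ almost surely. An *attack* is a distribution $T'=(1-\beta)T+\beta Q$.

Thus each target input is perturbed independently with probability $\beta$. The perturbation may be randomized and may depend on the label.

### 3.3 Concentration

Let $\Phi$ be the standard normal distribution function, and let $A^r$ be the closed $r$-neighborhood of $A$.

**Definition 2 (Concentrated classes).** $T$ has *$\sigma$-concentrated classes* if
$$T_y(A^r)\ge\Phi\big(\Phi^{-1}(T_y(A))+r/\sigma\big)$$
for every label $y$, closed set $A$ and $r>0$.

By the Gaussian isoperimetric inequality (Borell, 1975), this holds when each class is a $\sigma$-Lipschitz image of a standard Gaussian of any dimension. The classes may be arbitrarily far apart, so a perfectly robust classifier may exist.

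Throughout, we write
$$\tau=\epsilon/\sigma,\qquad g(t)=\Phi(\Phi^{-1}(t)+\tau),\qquad \psi(t)=g(t)-t .$$
Since $g'(t)=\exp(-\tau\Phi^{-1}(t)-\tau^2/2)$, both $g$ and $\psi$ are concave on $[0,1]$. The function $\psi$ vanishes only at $0$ and $1$. It increases up to $t^\star=\Phi(-\tau/2)$ and decreases afterwards.

## 4 Robustness of Disagreement Discrepancy Bounds

We first define what it means for an error bound to survive attack. We then introduce the quantity that governs this, prove the lower bound, and give a bound that matches it.

### 4.1 Soundness under Attack

**Definition 3 (Sound bound).** A *$Z$-based bound* is a possibly randomized procedure that observes $Z$ on $n$ independent target inputs and outputs a number $\hat U$. It may depend arbitrarily on $h$, $S$ and $T$. It is *sound* at level $1-\delta$ if, for every attack $T'$, it outputs $\hat U\ge T'e$ with probability at least $1-\delta$ on samples from $T'$.

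This class of procedures covers every way of training and evaluating $Z$-based critics. Granting them knowledge of $T$ only strengthens a lower bound.

### 4.2 Reformulation as an Approximation Problem

**Definition 4 (Penalty and hidden error).** For a bounded function $u(x,y)$, define
$$\Omega(u)=\sum_y\pi_y\int_{\mathbb R}\psi\big(T_y(u(\cdot,y)>t)\big)\,dt .$$
The *hidden error* of a statistic is
$$\Delta(Z)=\inf_\phi\ \Omega(e-\phi), \tag{1}$$
where $\phi$ ranges over bounded functions of $Z$. For a distribution $\nu$ on the space of $Z$, let
$$U(\nu)=\eta+\inf_\phi\big\{\nu\phi-\nu_0\phi+\beta\,\Omega(e-\phi)\big\}. \tag{2}$$

The penalty $\Omega$ measures how much a function varies within each class. So $\Delta(Z)$ measures how much of the error indicator $Z$ leaves unexplained. It depends only on $\tau$ and the clean law of $(Y,Z)$, and $U(\nu_0)=\eta+\beta\Delta(Z)$.

The choice $\phi=0$ gives $\Omega(e)=\sum_y\pi_y\psi(T_ye)$. This is the classical increase in error that concentration guarantees to an attacker who need not hide.

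### 4.3 Attacks That Critics Cannot Expose

Proofs for this section are in Appendices A and B.

**Theorem 5.** *Let $T$ have $\sigma$-concentrated classes. For every model $h$ and statistic $Z$, there is an attack $T'\ll T$ under which $Z$ has law $\nu_0$ and*
$$T'e=\eta+\beta\Delta(Z).$$
*More generally, whenever $U(\nu)>-\infty$, there is an attack $T'\ll T$ under which $Z$ has law $\nu$ and $T'e=U(\nu)$.*

Absolute continuity keeps every attacked input in the support of its own class. If a labeling function generates the clean labels, it also generates the attacked labels, so the attack is a covariate shift.

Clean and attacked samples of $Z$ have the same law, so any $Z$-based procedure has the same output distribution on both. This proves the following.

**Corollary 6.** *In the setting of Theorem 5, for every $n$, every sound $Z$-based bound outputs at least $\eta+\beta\Delta(Z)$ on clean data with probability at least $1-\delta$.*

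The hidden error is substantial under simple conditions.

**Proposition 7.**

*(a) Let $C_{ij}=T(Y=i,\ h(X)=j,\ \rho(Z)\le 1/2)$. Then*
$$\Delta(Z)\ge(2\Phi(\tau)-1)\sum_{i\ne j}\min(C_{ij},C_{ji}).$$

*(b) Suppose the classes are equally likely and $T(Y=y\mid Z)\ge 1/(KL)$ for all $y$, where $L\ge2$. If $\tau\ge\sqrt{2\log L}+c$ with $c>0$, then*
$$\eta+\Delta(Z)\ge 1-1/K-2\Phi(-c).$$

One might try to escape Theorem 5 by letting the critic read the raw input. For a nonempty class $\mathcal H$ of such critics, define
$$\Delta_m=\inf_{f_1,\dots,f_m\in\mathcal H}\Delta\big((Z,\phi_{f_1},\dots,\phi_{f_m})\big).$$
This is the error that stays hidden after the verdicts of the best $m$ critics are appended to $Z$.

**Theorem 8.** *Let $T$ have $\sigma$-concentrated classes. For every $\mathcal H$ and $m\ge1$, there is an attack $T'\ll T$ that preserves the law of $Z$, has $T'e\ge\eta+\beta\Delta_m$, and satisfies*
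$$\sup_{f\in\mathcal H}\big|\mathrm d[h,f](S,T')-\mathrm d[h,f](S,T)\big|\le\frac{\beta\tau}{2\sqrt m}.$$

One attack fools the whole class, and the last bound involves neither the dimension nor the capacity of $\mathcal H$. If $\mathcal H$ contains the true labeling function, then $\Delta_1=0$, as one would expect.

For the opposite situation, take $Z=h(X)$ and suppose the matrix $T(Y=i,h(X)=j)$ is symmetric. Suppose also that the prediction and any $m$ verdicts never isolate a region where $h$ is wrong more often than right. Proposition 7(a) then gives $\Delta_m\ge(2\Phi(\tau)-1)\eta$.

### 4.4 A Matching Error Bound

We now identify the best functions in (1) and turn them into an error bound. Proofs are in Appendix C.

Call $(Y,Z)$ *balanced* if $(e,\rho(Z))$ is independent of $Y$. For logits without ties, this holds whenever the law of $(Y,Z)$ is invariant under a transitive group of class permutations.

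**Theorem 9.**

*(a) The infimum in (1) is unchanged if $\phi$ is restricted to sums of the disagreement indicators of $K$ $Z$-based critics with nested disagreement regions. For every $K\ge2$, there is a law for which $K-1$ critics do not suffice.*

*(b) If $(Y,Z)$ is balanced, one threshold on $\rho$ suffices:*
$$\Delta(Z)=\inf_{t\in[0,1]}\Big\{\psi\big(T(e=1,\ \rho\le t)\big)+\psi\big(1-T(e=0,\ \rho>t)\big)\Big\}. \tag{3}$$

The two terms in (3) charge for the errors that the critic misses and for its false alarms. For a calibrated model, $\rho$ is one minus the top softmax probability, so the best critic disagrees exactly when confidence is low.

Our upper bound is the inequality
$$T'e\ \le\ \eta+(T'\phi-T\phi)+\beta\,\Omega(e-\phi). \tag{4}$$
For $\phi=\sum_j\phi_{f_j}$, the middle term is $\sum_j\mathrm d[h,f_j](T,T')$. When $T=S$, this has the form of Rosenfeld and Garg's bound, with a penalty on labeled source data in place of their assumption about target labels.

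**Theorem 10.** *Let the norm be Euclidean.*

*(a) Fix any joint law of labels and logits, and any finite-valued function $\phi$ of the logits. This law is realized by a model and a distribution $T$ on $\mathbb R^2$, with deterministic labels and $\sigma$-concentrated classes, such that every attack satisfies (4).*

*(b) Let $T$ and $h$ be arbitrary, and add independent $\mathcal N(0,\sigma^2I)$ noise to each input after the attack. Then (4) holds for every attack and every bounded function $\phi$ of the input, with all terms computed on noisy inputs.*

In part (b), every $\phi$ gives a valid bound, and the right side of (4) is convex in $\phi$. Poor optimization of the critic can loosen this bound but cannot invalidate it. Part (a) shows that the lower bound is sharp.

**Corollary 11.** *Fix any joint law of labels and logits, and any $\gamma>0$. It is realized by a model on $\sigma$-concentrated classes for which:*

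1. *no attack preserving the logit law raises the error by more than $\beta(\Delta(Z)+\gamma)$;*
2. *some sound bound using $K$ logit-based critics outputs, on clean data and with probability at least $1-\delta$, at most*
$$\eta+\beta(\Delta(Z)+\gamma)+2K\sqrt{\log(1/\delta)/(2n)}.$$

## 5 Consequences for Applications

Proofs for this section are in Appendix D.

### 5.1 Application: Error Bounds under Attack

With held-out samples $\hat S$ and $\hat T$ of sizes $n_S$ and $n_T$, the bound tested by Marchant et al. is
$$\hat U_{\rm RG}=\hat Se+\mathrm d[h,f](\hat S,\hat T)+c_n,\qquad c_n=\sqrt{\frac{(n_S+4n_T)\log(1/\delta)}{2n_Sn_T}} .$$

**Corollary 12.** *Let $T=S$ have $\sigma$-concentrated classes. There is an attack such that, for any $Z$-based critic trained by any method on independent data,*
$$T'e-\hat U_{\rm RG}\ge\beta\Delta(Z)-2c_n$$
*with probability at least $1-\delta$. For critics from an arbitrary class $\mathcal H$, the same holds with $\Delta_m-\tau/(2\sqrt m)$ in place of $\Delta(Z)$.*

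So once the samples are large, a bound meant to hold with probability $1-\delta$ fails with at least that probability, provided $\Delta(Z)>0$.

Table 1 evaluates (3) for two equally likely classes with score $Z\sim\mathcal N(\pm1.645,1)$, classified by its sign. Having to hide costs the attacker little.

| Radius $\epsilon/\sigma$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Score law preserved: $\eta+\Delta(Z)$ | 0.05 | 0.23 | 0.51 | 0.88 |
| No constraint on scores: $g(\eta)$ | 0.05 | 0.26 | 0.64 | 0.91 |

*Table 1: Error that concentration guarantees to the attacker when $\beta=1$, rounded to two decimals.*

### 5.2 Application: Detecting Harmful Shift

When $T=S$, any test that reads the target only through $Z$ detects the attack of Theorem 5 with probability equal to its false alarm rate. For balanced laws, the harm that can go unnoticed is described by the model's confidence.

**Corollary 13.** *Let $(Y,Z)$ be balanced, and put $F(s)=T(\rho(Z)\ge\Phi(-s))$. For every $c>0$,*
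$$\Phi(c)F(\tau-c)-(1-g(\eta))\ \le\ \eta+\Delta(Z)\ \le\ F(\tau+c)+\Phi(-c).$$

Suppose the radius is large enough that $g(\eta)$ is near one. Then, up to a constant shift in $\tau$, the error that can be hidden is about the fraction of predictions with error probability at least $\Phi(-\tau)$.

## 6 Conclusion

A better surrogate can estimate disagreement discrepancy more accurately, but on concentrated classes it cannot remove the slack $\beta\Delta(Z)$ that soundness under attack requires. This slack is sharp for every law of labels and logits. It can be reduced by giving the critic more information about where the model errs.

Our attacks are shown to exist, and we give no efficient algorithm for finding them. We also do not show that any image benchmark is concentrated at the radius used by Marchant et al. Finally, the upper bound needs labeled data from the clean distribution, so it does not cover an unknown natural shift. Efficient attacks and bounds for combined shifts are natural next problems.

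## A General Framework for Constructing Attacks

This appendix reduces the construction of an attack to an inequality for the penalty. For a probability measure $\mu$ and bounded $u$, write
$$\Omega_\mu(u)=\int_{\mathbb R}\psi(\mu(u>t))\,dt,$$
so that $\Omega=\sum_y\pi_y\Omega_{T_y}$.

**Lemma 14.**

*(a) $\Omega_\mu$ is sublinear and invariant under adding constants. It satisfies $0\le\Omega_\mu(u)\le2\|u\|_\infty$, and it does not increase when $u$ is replaced by a conditional expectation of $u$.*

*(b) If $Q$ has class priors $\pi$ and*
$$Q_y(A)\le g(T_y(A)) \tag{5}$$
*for every $y$ and every set $A=\{u(\cdot,y)>t\}$, then $Qu-Tu\le\Omega(u)$.*

*Proof.* (a) Invariance, positive homogeneity and the bounds follow from the definition. For the other claims, we may assume all functions are nonnegative. Since $g(0)=0$ and $g'(1^-)=0$,
$$g(p)=\int_0^1\min(p,s)\,(-g''(s))\,ds .$$
Consequently,
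$$\mu u+\Omega_\mu(u)=\int_0^1H_s(u)\,(-g''(s))\,ds,\qquad H_s(u)=\int_0^\infty\min(\mu(u>t),s)\,dt .$$
Now $H_s(u)=\max\{\mu(uw):0\le w\le1,\ \mu w\le s\}$. Indeed, $\mu(uw)=\int_0^\infty\mu(w\mathbf 1_{u>t})\,dt\le H_s(u)$, with equality when $w$ fills the largest values of $u$ first. As a maximum of linear functionals, $H_s$ is subadditive.

Finally, $\mu(\mathrm E[u\mid\mathcal G]\,w)=\mu(u\,\mathrm E[w\mid\mathcal G])$, and $\mathrm E[w\mid\mathcal G]$ is feasible whenever $w$ is. So conditioning does not increase $H_s$, and it preserves $\mu u$.

(b) Apply (5) in the identity $Q_yu-T_yu=\int\big(Q_y(u>t)-T_y(u>t)\big)\,dt$, and average over $y$. ∎

We use the following form of Strassen's theorem (Strassen, 1965, Theorem 11). If probability measures $\mu,\mu'$ on $\mathbb R^d$ satisfy $\mu'(A)\le\mu(A^\epsilon)$ for every closed $A$, they have a coupling with $\|X-X'\|\le\epsilon$ almost surely.

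**Lemma 15.** *Let $T$ have $\sigma$-concentrated classes. Let $V$ be a real vector space, $J$ a linear map from $V$ to bounded functions of $(x,y)$, and $\lambda:V\to\mathbb R$ a sublinear function. Suppose*
$$D=\inf_{v\in V}\{\Omega(e-Jv)+\lambda(v)\}>-\infty .$$
*Then some perturbation $Q\ll T$ satisfies $Qe-Te=D$ and $(Q-T)Jv\le\lambda(v)$ for all $v$.*

*Proof.* For bounded $u$, put $M(u)=\inf_v\{\Omega(u-Jv)+\lambda(v)\}$. By Lemma 14,
$$D-\Omega(e-u)\le M(u)\le\Omega(u),$$
so $M$ is finite. It is sublinear because $\Omega$ and $\lambda$ are. The Hahn–Banach theorem gives a linear functional $\Lambda\le M$ with $\Lambda(e)=M(e)=D$. In particular, $\Lambda\le\Omega$ and $\Lambda(Jv)\le\lambda(v)$.

The penalty vanishes on functions of $y$ alone. Applying $\Lambda\le\Omega$ to such a function and its negative shows that $\Lambda$ vanishes there too. Define
$$Q_y(A)=T_y(A)+\Lambda(\mathbf 1_{A\times\{y\}})/\pi_y .$$
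This set function is finitely additive and has total mass one. Since $\Omega(\mathbf 1_{A\times\{y\}})=\pi_y\psi(T_y(A))$, it satisfies (5) for every $A$.

In particular $Q_y(A)\le1$, and taking complements gives $Q_y(A)\ge0$. If $A_k\downarrow\emptyset$, then $Q_y(A_k)\le g(T_y(A_k))\to0$. Hence $Q_y$ is a probability measure, and $Q_y\ll T_y$ by (5).

Let $Q$ have priors $\pi$ and class laws $Q_y$. The functionals $Q-T$ and $\Lambda$ agree on simple functions. Both are continuous in the supremum norm, so they agree everywhere.

For closed $A$, concentration gives $Q_y(A)\le g(T_y(A))\le T_y(A^\epsilon)$. Strassen's theorem, applied to each class, shows that $Q$ is a perturbation of $T$. ∎

## B Proofs for Section 4.3

**Proof of Theorem 5.** Apply Lemma 15 with $V$ the bounded functions on the space of $Z$, with $J\phi=\phi\circ z$, and with $\lambda(\phi)=(\nu\phi-\nu_0\phi)/\beta$. Then $D=(U(\nu)-\eta)/\beta$.

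Since $\lambda$ is linear, the conclusions for $\phi$ and $-\phi$ give $(Q-T)J\phi=\lambda(\phi)$. So under $T'=T+\beta(Q-T)$, the statistic has law $\nu$ and the error is $U(\nu)$. The first claim is the case $\nu=\nu_0$, where $D=\Delta(Z)\ge0$. ∎

**Proof of Proposition 7.** Let $P$ be the clean law of $(Y,Z)$. Suppose $R$ is a law with the same two marginals and $R\le LP$, and put $t_0=1/L$. For a set $A$ with $P_y(A)=t$, concavity of $\psi$ gives
$$R_y(A)-t\le(1-t_0)\min\Big(\frac t{t_0},\frac{1-t}{1-t_0}\Big)\le\frac{1-t_0}{\psi(t_0)}\,\psi(t).$$
Integrate this over the level sets of $e-\phi$ and average over $y$. Since $R\phi=P\phi$, we obtain
$$\Delta(Z)\ge\frac{\psi(1/L)}{1-1/L}\,(Re-\eta). \tag{6}$$

(a) Write $p_i=T(Y=i\mid Z)$ and $\theta_{ij}=\min(C_{ij},C_{ji})/C_{ij}$, with $0/0=0$. On $\{h=j,\ \rho\le1/2\}$, transfer conditional probability $\theta_{ij}p_i$ from label $j$ to each label $i\ne j$. This is possible because $\sum_{i\ne j}p_i\le1/2\le p_j$ there.

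Class $i$ gains and loses the same mass, $\sum_{j\ne i}\min(C_{ij},C_{ji})$. The resulting law $R$ therefore has the required marginals. It satisfies $R\le2P$ and $Re-\eta=\sum_{i\ne j}\min(C_{ij},C_{ji})$. For $L=2$, the factor in (6) is $2\Phi(\tau)-1$.

(b) We may assume $\eta\le1-1/K$. Let $R$ make $Y$ and $Z$ independent. Then $R\le LP$ and $Re=1-1/K$. Since $\Phi(-\sqrt{2\log L})\le1/L$, we have $g(1/L)\ge\Phi(c)$. The factor in (6) is thus
$$1-\frac{1-g(1/L)}{1-1/L}\ge1-2\Phi(-c),$$
which gives the claim. ∎

**Proof of Theorem 8.** Let $V$ consist of pairs $(\phi,a)$, where $\phi$ is a bounded function of $Z$ and $a=(a_f)_{f\in\mathcal H}$ is finitely supported. Put
$$J(\phi,a)=\phi+\sum_fa_f\phi_f,\qquad\lambda(\phi,a)=\kappa\|a\|_1,\qquad\kappa=\frac{\tau}{2\sqrt m}.$$
We claim that
$$\Omega(e-J(\phi,a))+\kappa\|a\|_1\ge\Delta_m. \tag{7}$$

This is immediate for $a=0$. Otherwise let $L=\|a\|_1$, and draw $f_1,\dots,f_m$ independently with probabilities $|a_f|/L$. Define
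$$\hat u=\frac Lm\sum_{j=1}^m\operatorname{sign}(a_{f_j})\Big(\phi_{f_j}-\frac12\Big).$$
Its mean $\bar u$ over the draws differs from $\sum_fa_f\phi_f$ by a constant. For every draw, $\phi+\hat u$ is a function of $(Z,\phi_{f_1},\dots,\phi_{f_m})$. Hence
$$\Delta_m\le\Omega(e-\phi-\hat u)\le\Omega(e-J(\phi,a))+\Omega(\bar u-\hat u). \tag{8}$$

It remains to bound the mean of the last term. Let $W=\bar u(X)-\hat u(X)$, with $X$ drawn from $T$ independently of the critics. Then $\mathrm EW=0$. Hoeffding's lemma, conditionally on $X$, gives $\log\mathrm E\exp(sW)\le s^2L^2/(8m)$.

Represent $W$ in law as $q(G)$, with $q$ bounded and nondecreasing and $G$ standard normal. Then $\Pr(q(G+\tau)>t)=g(\Pr(W>t))$. Jensen's inequality over the classes and the draws gives
$$\mathrm E\,\Omega(\bar u-\hat u)\le\int\psi(\Pr(W>t))\,dt=\mathrm E\,q(G+\tau).$$
The Gibbs variational inequality gives, for $s>0$,
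$$s\,\mathrm E\,q(G+\tau)\le\mathrm{KL}\big(\mathcal N(\tau,1)\,\|\,\mathcal N(0,1)\big)+\log\mathrm E\exp(sq(G))\le\frac{\tau^2}2+\frac{s^2L^2}{8m}.$$
Taking $s=2\tau\sqrt m/L$ yields $\mathrm E\,q(G+\tau)\le\kappa L$. Averaging (8) now proves (7).

Lemma 15 supplies a perturbation with $Qe-\eta\ge\Delta_m$. Taking $a=0$ shows that it preserves the law of $Z$. Taking $\phi=0$ and a single coefficient $\pm1$ gives $|Q\phi_f-T\phi_f|\le\kappa$ for every $f$. The attack $T'=T+\beta(Q-T)$ has the stated properties. ∎

## C Proofs for Section 4.4

**Proof of Theorem 9(a).** We round $\phi$ to integer values and then delete levels.

*Rounding.* For $s\in[0,1)$ and an integer $k$, we have $e-\lfloor\phi+s\rfloor>k$ exactly when $e-\phi>k+s$. Therefore
$$\int_0^1\Omega(e-\lfloor\phi+s\rfloor)\,ds=\Omega(e-\phi).$$
So some integer-valued function does at least as well as $\phi$. After adding a constant, we may assume $\phi=\sum_{j=1}^r\mathbf 1_{B_j}$ with $B_1\supseteq\dots\supseteq B_r$.

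Let $B_0$ be the whole space and $B_{r+1}=\emptyset$. For $0\le j\le r$, put
$$p_{y,j}=T_y(e-\phi>-j)=T_y(e=1,\ Z\notin B_{j+1})+T_y(e=0,\ Z\notin B_j).$$
These numbers are nondecreasing in $j$, and
$$\Omega(e-\phi)=\sum_y\pi_y\sum_{j=0}^r\psi(p_{y,j}).$$

*Deletion.* Deleting $B_j$, for $1\le j\le r$, replaces $p_{y,j-1}$ and $p_{y,j}$ by the single number
$$p'_y=T_y(e=1,\ Z\notin B_{j+1})+T_y(e=0,\ Z\notin B_{j-1})\in[p_{y,j-1},\,p_{y,j}].$$
The other terms are unchanged.

Say that class $y$ *blocks* $j$ if $p_{y,j-1}<t^\star<p_{y,j}$. If it does not, $\psi$ is monotone on this interval, so $\psi(p'_y)\le\psi(p_{y,j-1})+\psi(p_{y,j})$. Each class blocks at most one index. While $r>K$, we can therefore delete a set without increasing the penalty. Padding with empty sets gives exactly $K$.

*Necessity.* Take distinct logit vectors $z_1,\dots,z_{K+1}$, where $z_y$ predicts $y$ for $y\le K$ and $z_{K+1}$ predicts $1$. Let class $y$ produce only $z_y$ and $z_{y+1}$, each with positive probability.

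Then $\Omega(e-\phi)=0$ exactly when $\phi(z_{y+1})=\phi(z_y)+1$ for all $y$. Thus $\Delta(Z)=0$. On these points there are finitely many sums of $K-1$ indicators. None has values differing by $K$, so their least penalty is positive. ∎

**Proof of Theorem 9(b).** Assume $0<\eta<1$, since otherwise both sides of (3) vanish.

*Reduction to functions of $\rho$.* Let $\mu$ be the law of $(e,\rho)$, which is the same in every class. Put $u_y=\mathrm E[e-\phi\mid e,\rho,Y=y]$. By Lemma 14(a),
$$\Omega(e-\phi)\ge\sum_y\pi_y\Omega_\mu(u_y)\ge\Omega_\mu\Big(\sum_y\pi_yu_y\Big).$$
Balance gives $\sum_y\pi_yu_y=e-\mathrm E[\phi\mid e,\rho]$. By the definition of $\rho$, the variables $e$ and $Z$ are independent given $\rho$, so this equals $e-\mathrm E[\phi\mid\rho]$. Since $\Omega=\Omega_\mu$ on functions of $(e,\rho)$, we may assume that $\phi$ is a function of $\rho$.

*Reduction to one set.* Rounding and deletion keep $\phi$ a function of $\rho$. The numbers $p_{y,j}$ then do not depend on $y$, so at most one index is blocked. Hence $\Delta(Z)=\inf_B\Psi(B)$ over sets $B$ determined by $\rho$, where
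$$\Psi(B)=\psi(a)+\psi(1-b),\qquad a=T(e=1,\ Z\notin B),\qquad b=T(e=0,\ Z\in B).$$

*Reduction to a threshold.* The function $(a,b)\mapsto\psi(a)+\psi(1-b)$ is continuous and concave, so it is the infimum of its affine majorants. Each majorant has the form
$$c_0+c_1a+c_2b=c_0+c_1\eta+\int_B\big(c_2-(c_1+c_2)\rho\big)\,d\nu_0 .$$
This is minimized by a set $\{\rho>t\}$ or $\{\rho<t\}$. Exchanging the two infima shows that such sets suffice.

If $B=\{\rho<t\}$ has mass $\theta$, then $a\ge(1-\theta)\eta$ and $b\ge\theta(1-\eta)$. Since $a\le\eta\le1-b$, concavity gives
$$\Psi(B)\ge\Big(\frac a\eta+\frac b{1-\eta}\Big)\psi(\eta)\ge\psi(\eta)=\Psi(\emptyset).$$
These sets, which include the whole space, can therefore be replaced by $\emptyset=\{\rho>1\}$. This leaves (3). ∎

**Proof of Theorem 10.** Put $u=e-\phi$. Since $T'-T=\beta(Q-T)$, inequality (4) says that $Qu-Tu\le\Omega(u)$. By Lemma 14(b), it suffices to check (5) on the level sets of $u$.

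(a) Let $T_y$ be the law of $(\sigma G,3\epsilon y)$, with $G$ standard normal. These classes are $\sigma$-concentrated, and the strips $|x_2-3\epsilon y|\le\epsilon$ are disjoint.

For class $y$, list in increasing order the values that $u$ takes with positive probability under the prescribed law. Divide the $x_1$-axis into consecutive intervals having those probabilities under $\mathcal N(0,\sigma^2)$. On each interval, choose a Borel map into the corresponding set of logits that sends the normalized Gaussian measure to the prescribed conditional law. Such a map exists because that measure has no atoms. Use these functions of $x_1$ as the logit map throughout the strip, and define it arbitrarily outside the strips.

This realizes the prescribed joint law. Within strip $y$, the set $\{u>t\}$ is a right half-line in $x_1$, possibly empty or the whole line. A perturbation stays in the strip and increases $x_1$ by at most $\epsilon$. Hence $Q_y(u>t)\le g(T_y(u>t))$.

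(b) Let $\xi\sim\mathcal N(0,\sigma^2I)$. If $\|x'-x\|_2\le\epsilon$, the Neyman–Pearson lemma gives
$$\Pr(x'+\xi\in A)\le g\big(\Pr(x+\xi\in A)\big)$$
for every $A$. Averaging over $(X,X')$ given $Y=y$ and using concavity of $g$ gives (5) for the noisy laws. ∎

**Proof of Corollary 11.** By Theorem 9(a), choose a sum $\phi$ of $K$ disagreement indicators with $\Omega(e-\phi)\le\Delta(Z)+\gamma$. Take the model of Theorem 10(a). The first claim follows from (4).

For the second claim, let $\hat\nu$ be the empirical law of the observed logits, and output
$$\hat U=\eta+(\hat\nu\phi-\nu_0\phi)+\beta\,\Omega(e-\phi)+K\sqrt{\log(1/\delta)/(2n)} .$$
Since $0\le\phi\le K$, Hoeffding's lower tail bound and (4) give soundness. The upper tail bound gives the stated value on clean data. ∎

## D Proofs for Section 5

**Proof of Corollary 12.** Condition on the trained critic. The quantity $\hat S(e-\phi_f)+\hat T\phi_f$ has mean $\eta+\mathrm d[h,f](S,T')$. It is a sum of $n_S$ terms with range of length $2/n_S$ and $n_T$ terms with range of length $1/n_T$, all independent. By Hoeffding's inequality, with probability at least $1-\delta$,
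$$\hat U_{\rm RG}\le\eta+\mathrm d[h,f](S,T')+2c_n .$$
The discrepancy is zero under the attack of Theorem 5, and at most $\beta\tau/(2\sqrt m)$ under that of Theorem 8. Subtracting from the errors given by those theorems proves both claims. ∎

**Proof of Corollary 13.** In the notation of Theorem 9(b), $\nu_0(B)=\eta-a+b$. Thus
$$\eta+\Psi(B)=\nu_0(B)+g(a)-\big(1-g(1-b)\big).$$

For the upper bound, take $B=\{\rho\ge\Phi(-\tau-c)\}$. Then $a\le\Phi(-\tau-c)$, so $g(a)\le\Phi(-c)$.

For the lower bound, take any $B$ and put $x=\nu_0(\{\rho\ge\Phi(c-\tau)\}\setminus B)$. Then $a\ge x\,\Phi(c-\tau)$, so concavity gives $g(a)\ge x\,\Phi(c)$. Hence $\nu_0(B)+g(a)\ge\Phi(c)F(\tau-c)$. Finally, $1-b\ge\eta$ gives $1-g(1-b)\le1-g(\eta)$. ∎
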